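# The Jacobian Spectrum of Softmax Multi-Head Attention at Nearly Minimal Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding attention heads is thought to help optimization by improving the conditioning of the parameter Jacobian. The existing theorem to this effect treats one sequence, assumes that the head outputs have independent Gaussian columns, and gives an upper bound in terms of an unspecified covariance. We analyze the actual softmax layer at standard initialization, on a whole dataset of $n$ tokens arranged in sequences of length $N$. The number $n$ may be any fixed power of the embedding dimension $D$. For well-spread tokens, $h$ heads of dimension $d$ bring every singular value of the Jacobian within relative error about $\sqrt{n/(hd)}$ of a deterministic value. On large datasets, $n^{1+o(1)}/d$ heads therefore suffice, whereas fewer than $n/(4d)$ always give a singular Jacobian. For Gaussian tokens the resulting condition number is $n^{o(1)}\sqrt{N+n/D+nN/D^2}$. At width $nND^2$, up to logarithms, the spectrum is preserved throughout gradient descent, which converges at the rate this condition number predicts.

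## 1 Introduction

Multi-head attention is a basic component of transformers, and the number of heads is one of its main design choices. Anonymous (2027) studies this choice through the Jacobian $\mathbf J$ of an attention layer with respect to its parameters. Theorem 3.1 of that paper considers one sequence of $N$ tokens. It assumes uniform bounds on certain singular values, and it assumes that the concatenated heads have independent $\mathcal N(0,\Sigma)$ columns. It concludes that $\limsup_{h\to\infty}\kappa(\mathbf J)\le\sqrt{\kappa(\Sigma)}$, and that $\kappa(\mathbf J)=1+O(\sqrt{N/(hd)})$ when $\Sigma$ is isotropic.

Several questions remain. The columns of a real head share one random attention matrix, so they are neither independent nor Gaussian. The size of $\kappa(\Sigma)$ is left open. Optimization depends on the Jacobian over the entire training set, which has far more tokens than embedding dimensions. Finally, the paper lists the interaction with training as an open problem.

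We address these questions for a single softmax layer. Our contributions are:

1. We prove a two-sided approximation of the entire Jacobian spectrum over a dataset, with no assumption on the head outputs. For large, well-spread datasets the required number of heads is optimal up to $n^{o(1)}$.
2. For Gaussian tokens we determine the condition number up to $n^{o(1)}$, for all polynomial context lengths and dataset sizes. It is at least $\sqrt N\,n^{-o(1)}$, so even isotropic inputs do not produce the isotropic case above.
3. We show that the approximation persists when all weights are trained by gradient descent, and that the loss converges linearly to zero.

## 2 Related Work

**Conditioning.** Saratchandran et al. (2025) bound the condition number of concatenated heads with independent Gaussian entries, and Anonymous (2027) treats the Jacobian. For feedforward networks, Oymak & Soltanolkotabi (2020) and Nguyen & Mondelli (2020) bound the smallest kernel eigenvalue through Hermite expansions. Montanari & Zhong (2022) prove concentration of the whitened tangent kernel at nearly minimal width. We use both ideas. Attention adds two difficulties: its nonlinearity depends on the data, and only the $h$ heads are independent, although we need a rate in terms of all $hd$ columns.

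**Multi-head attention.** Hron et al. (2020) derive infinite-head kernels. Barboni et al. (2026) characterize positivity of a mean-field tangent kernel for attention with a query bias. Nait Saada et al. (2024) identify a spectral gap in attention matrices, which anticipates the term $N$ in our formula. Hayase et al. (2025) and Jerschow (2026) study the spectrum below that gap.

The closest result on actual multi-head layers is that of Hayase & Karakida (2026). They obtain the limiting spectral law of the layer's *output*, for fixed $h$ and one sequence of $N\le D$ orthogonal tokens. Like us, they use the Maurey–Pisier inequality. We control all singular values of the *Jacobian*, including the smallest, and allow many sequences and $N\gg D$. For long sequences we also use the known fact that attention on Gaussian tokens is nearly linear (Castin et al., 2025; Boursier & Boyer, 2025).

**Optimization.** With the usual $d^{-1/2}$ scaling, Wu et al. (2023) prove convergence for a shallow transformer with one scalar output per sequence, at width cubic in the number of sequences. Song et al. (2024) obtain linear convergence under conditions on the initial weights, and Deora et al. (2023) treat separable classification. These settings differ from ours. Our training argument follows the last-layer method of Nguyen (2021) and the path-length argument of Oymak & Soltanolkotabi (2019). The new input is the spectral theorem.

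## 3 Theoretical Analysis

### 3.1 Preliminaries and Notation

**Data.** There are $M$ sequences of $N$ tokens, and $n=MN$. The layer receives the vectors $\sqrt D\,x_i\in\mathbb R^D$, so $\|x_i\|=1$ is the scale produced by layer normalization. The $x_i$ are the rows of $X\in\mathbb R^{n\times D}$. We write $i\in a$ if token $i$ belongs to sequence $a$, and $X_a$ for the corresponding block of $X$. Put
$$\hat x_i=x_i/\|x_i\|,\qquad \rho_{ij}=\langle\hat x_i,\hat x_j\rangle,\qquad \tau=\max_a\|X_a\|^2 .$$

**Multi-head attention.** A head has trainable weights $Q/\sqrt D,\ K/\sqrt D,\ V/\sqrt D\in\mathbb R^{D\times d}$. Its logits are $s_{ij}=\langle Q^\top x_i,K^\top x_j\rangle/\sqrt d$. Its attention matrix $S\in\mathbb R^{n\times n}$ is block diagonal, with $S_{ij}=e^{s_{ij}}/\sum_{j'\in a}e^{s_{ij'}}$ for $i,j\in a$. Its output is $\mathbf A=SXV$. With $h$ heads and width $m=hd$,
$$\mathbf{MA}=\mathbf A_{\rm cat}\mathbf P=\sum_{r=1}^h\mathbf A_r\mathbf P_r,\qquad \mathbf A_{\rm cat}=[\mathbf A_1,\dots,\mathbf A_h],\qquad \mathbf P\in\mathbb R^{m\times D}.$$
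We use LeCun initialization. All entries are independent, those of $Q_r,K_r,V_r$ are $\mathcal N(0,1)$, and those of $\mathbf P$ are $\mathcal N(0,1/m)$. Each column of $\mathbf A_{\rm cat}$ then has covariance
$$\Sigma=\mathbb E_{Q,K}\,[SXX^\top S^\top]\in\mathbb R^{n\times n}.$$

**Matrix notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\circ$ for the entrywise product and $\preceq$ for the semidefinite order.

**Condition number.** Let $\mathbf J\in\mathbb R^{4mD\times nD}$ be the Jacobian of $\operatorname{vec}(\mathbf{MA})$ with respect to all trainable weights, with one row per parameter. Set $\kappa(\mathbf J)^2=\lambda_{\max}(\mathbf J^\top\mathbf J)/\lambda_{\min}(\mathbf J^\top\mathbf J)$ and
$$\operatorname{err}(\mathbf J)=\Big\|\tfrac1m(I_D\otimes\Sigma^{-1/2})\,\mathbf J^\top\mathbf J\,(I_D\otimes\Sigma^{-1/2})-I\Big\|.$$
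Suppose $\operatorname{err}(\mathbf J)\le\varepsilon\le1/2$. By the min–max principle, every eigenvalue of $\mathbf J^\top\mathbf J$ is within a factor $1\pm\varepsilon$ of the corresponding eigenvalue of $mI_D\otimes\Sigma$. In particular,
$$\big|\kappa(\mathbf J)/\sqrt{\kappa(\Sigma)}-1\big|\le2\varepsilon. \tag{1}$$

### 3.2 Main Theoretical Result

We use two conditions, in which $\delta>0$ is fixed and may be arbitrarily small.

- **(A1) Sizes.** $N\ge n^\delta$, $\ n^\delta\le D\le n^{1/\delta}$, and $\log n\le d\le\min(N,D/3)$.
- **(A2) Tokens.** $1/2\le\|x_i\|\le2$ for all $i$, and $|\rho_{ij}|\le n^{-\delta}$ for $i\ne j$.

**Theorem 3.1.** *For all $\delta,\gamma,\alpha>0$ there is a constant $C$ such that the following statements hold whenever $n\ge C$ and (A1) is satisfied.*

*(i) **Deterministic tokens.** Assume (A2) and put $\chi=\max(1,\tau)^3$. Then $\lambda_{\min}(\Sigma)\ge1/(CN)$. For every $h$ with $hd\ge\chi n$, with probability at least $1-(hd)^{-\alpha}$ over the weights,*
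$$\operatorname{err}(\mathbf J)\le\varepsilon:=C\,(hd)^\gamma\left(\sqrt{\frac{\chi n}{hd}}+\frac{D^2}{hd^2}\right). \tag{2}$$

*(ii) **Gaussian tokens.** Let the $x_i$ be independent $\mathcal N(0,I_D/D)$. With probability at least $1-n^{-\alpha}$ over the tokens, the conclusions of (i) hold with $\chi=1$, and*
$$n^{-\gamma}\le\frac{\kappa(\Sigma)}{N+n/D+nN/D^2}\le n^\gamma. \tag{3}$$

**Remark 3.2.** The parameter $\tau$ concerns individual sequences. When it is bounded, the leading term of (2) gives the rate of the Gaussian-column model, up to $(hd)^\gamma$, for the real layer and a whole dataset. Long sequences force $\tau\ge N/(4D)$, and part (ii) removes the resulting loss for Gaussian tokens. For one Gaussian sequence and enough heads, (1) and (3) give, up to $n^{o(1)}$,
$$\kappa(\mathbf J)\approx\sqrt N\quad\text{if }N\le D^2,\qquad\qquad \kappa(\mathbf J)\approx N/D\quad\text{if }N\ge D^2.$$

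**Number of heads and head dimension.** The following elementary complement needs neither (A1) nor (A2).

**Proposition 3.3.** *(i) Fix $d\ge1$, $N\ge2$, and any nonzero, pairwise non-parallel tokens. Then $\Sigma$ is positive definite and $\kappa(\mathbf J)\to\sqrt{\kappa(\Sigma)}$ in probability as $h\to\infty$.*

*(ii) If $h<\max\{n/(4d),\,n/(2D)\}$, then $\mathbf J^\top\mathbf J$ is singular for all inputs and weights.*

For any fixed $\epsilon>0$, (2) shows that $n^{\epsilon}(\chi n/d+D^2/d^2)$ heads give $\operatorname{err}(\mathbf J)\to0$. This matches part (ii) of the proposition up to $n^{o(1)}$ when $\chi$ is bounded and $n\ge D^2/d$. Part (ii) also limits the large-$d$ analogue in Anonymous (2027, Theorem A.3): if $n>2hD$, no head dimension makes the condition number finite.

**Conditioning during training.** Fix targets $Y\in\mathbb R^{n\times D}$ with $\|Y\|_F^2\le nD$. Run gradient descent on $\frac12\|\mathbf{MA}-Y\|_F^2$ over all weights, with step size $\eta=1/(2m\lambda_{\max}(\Sigma))$. A subscript $k$ denotes the $k$th iterate.

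**Theorem 3.4.** *In either setting of Theorem 3.1, put $\zeta=nND^2(\log m)^2/m$. There is $C'=C'(\delta,\gamma,\alpha)$ such that, if $\varepsilon+C'\zeta\le1/2$, then with probability at least $1-2m^{-\alpha}$ over the initialization, for all $k\ge0$,*
$$\operatorname{err}(\mathbf J_k)\le\varepsilon+C'\zeta,\qquad \|\mathbf{MA}_k-Y\|_F\le\Big(1-\frac1{16\,\kappa(\Sigma)}\Big)^k\|\mathbf{MA}_0-Y\|_F .$$

All proofs are in the appendix.

## 4 Limitations

We treat one unmasked layer, and (A2) excludes repeated token vectors. The value (3) is proved only for Gaussian tokens, and both it and the head threshold are sharp only up to $n^{o(1)}$. Theorem 3.4 concerns gradient descent in the kernel regime, and we do not claim that its factor $ND^2$ is necessary. Constants are not optimized, and we report no experiments.

## 5 Conclusion

On large, well-spread datasets, about $n/d$ heads are necessary and sufficient for the Jacobian of a randomly initialized softmax layer to reach its infinite-head spectrum. Further heads cannot appreciably lower the condition number. For Gaussian tokens, its order is then set by the context length, the dataset size and the embedding dimension.

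## A Appendix

### A.1 Conventions and Standard Tools

Constants $c,C$ depend only on $\delta,\gamma,\alpha$, and $n$ is large. For $\xi\ge0$ and deterministic $b>0$, write $\xi\lessapprox b$ if, for every $p\ge1$ and $\epsilon>0$,
$$\|\xi\|_{L^p}\le n^\epsilon b\qquad\text{for all } n\ge n_0(p,\epsilon,\delta,\alpha).$$
This relation is preserved by sums, products of boundedly many factors, conditional expectations, and maxima of $n^{O(1)}$ terms.

An event is *negligible* if its probability is $O(n^{-k})$ for every $k$. If $\xi\lessapprox b$, then $\{\xi>n^\epsilon b\}$ is negligible. When $\xi/b\lessapprox n^{O(1)}$, Cauchy–Schwarz lets us discard a negligible event in proving $\xi\lessapprox b$.

We use the following facts.

- **(F1)** If $B$ is fixed and $G$ is a standard Gaussian matrix with $d$ columns, then $\|BG\|\lessapprox\|B\|_F+\sqrt d\,\|B\|$. This is Chevet's inequality with Gaussian concentration (Vershynin, 2018).
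- **(F2)** If $G$ is a Gaussian or Rademacher matrix series with dimensions at most $k$, then $\big\|\|G\|\big\|_{L^p}^2\le C(p+\log k)\max(\|\mathbb EGG^\top\|,\|\mathbb EG^\top G\|)$ (Tropp, 2012). Also $\big\|\|G\|_F\big\|_{L^p}^2\le Cp\,\mathbb E\|G\|_F^2$, by the Kahane–Khintchine inequality.
- **(F3)** If $g,\dot g$ are independent standard Gaussian vectors and $f$ is a smooth map into a normed space, then $\big\|\|f(g)-\mathbb Ef(g)\|\big\|_{L^p}\le\frac\pi2\big\|\|\nabla f(g)[\dot g]\|\big\|_{L^p}$ (Pisier, 1986).
- **(F4)** If $B,B'\succeq0$, then $\|B\circ B'\|\le\|B\|\max_iB'_{ii}$ (Horn & Johnson, 1991).
- **(F5)** Let $f_\ell$ denote the degree-$\ell$ Hermite component of $f$. Then $\mathbb E\|\nabla^kf\|_F^2=\sum_\ell\ell(\ell-1)\cdots(\ell-k+1)\,\mathbb E\|f_\ell\|^2$. For jointly Gaussian standard vectors $g,g'$ with cross-covariance $\rho I$, we have $\mathbb E\langle f(g),f'(g')\rangle=\sum_\ell\rho^\ell\langle f_\ell,f'_\ell\rangle_{L^2}$ (Janson, 1997).

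The next lemma is the symmetrization argument of Rudelson (1999).

**Lemma A.1.** *Let $H_1,\dots,H_h$ be i.i.d. positive semidefinite operators on a Hilbert space, whose sum has rank at most $k$. For $p\ge2$ put $b=(p+\log k)h^{1/p}\big\|\|H_1\|\big\|_{L^p}$. Then*
$$\Big\|\big\|\textstyle\sum_r(H_r-\mathbb EH_r)\big\|\Big\|_{L^p}\le C\big(\sqrt{bh\|\mathbb EH_1\|}+b\big).$$

*Proof.* Call the left side $e$. Symmetrize, and apply (F2) conditionally on the range of $\sum_rH_r$. Since $\|\sum H_r^2\|\le\max_r\|H_r\|\cdot\|\sum H_r\|$, Cauchy–Schwarz gives $e\le C\sqrt{b(h\|\mathbb EH_1\|+e)}$. Solve for $e$. □

**Notation for one head.** Put $W=KQ^\top/\sqrt d$, so that $\mathbb EW^\top W=DI$. Put $z_i=Wx_i$ and $\Lambda_a(z)=\log\sum_{j\in a}e^{\langle z,x_j\rangle}$. For $i\in a$, define
$$Z_i=\nabla\Lambda_a(z_i),\qquad \Omega_i=\nabla^2\Lambda_a(z_i).$$
These are the mean and covariance of the tokens under the weights $(S_{ij})_j$. The $Z_i$ are the rows of $Z=SX$, so $\mathbf A=ZV$ and $\Sigma=\mathbb EZZ^\top$.

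Assume (A1) and (A2). For fixed $p$ and large $n$, we have $\mathbb Ee^{\pm ps_{ij}}=(1-p^2\|x_i\|^2\|x_j\|^2/d)^{-d/2}\le C_p$. Hence $e^{\max|s_{ij}|}\lessapprox1$. Since $NS_{ij}\le e^{2\max|s_{ij}|}$ and $\Omega_i\preceq\sum_jS_{ij}x_jx_j^\top$,
$$\max_{i,j}S_{ij}\lessapprox1/N,\qquad\max_i\|\Omega_i\|\lessapprox\tau/N. \tag{4}$$

### A.2 Proof of Theorem 3.1(i)

Assume (A1) and (A2). We need three auxiliary results.

**Lemma A.2.** $\lambda_{\min}(\Sigma)\ge c/N$.

*Proof.* **Step 1: Expansion in the queries.** Let $g_i=Q^\top\hat x_i$. These are standard Gaussian vectors with cross-covariances $\rho_{ij}I_d$. We have $Z_i=F_i(g_i,K)$, where
$$F_i(g,K)=\nabla\Lambda_a(b_iKg),\qquad b_i=\|x_i\|/\sqrt d.$$
Let $F_{i,\ell}$ be the degree-$\ell$ Hermite component in $g$, and let $\mu=\max_{i\ne j}|\rho_{ij}|$. By (F5),
$$u^\top\Sigma u=\sum_\ell\sum_{i,j}u_iu_j\rho_{ij}^\ell\langle F_{i,\ell},F_{j,\ell}\rangle_{L^2}\ \ge\ \sum_\ell(1-n\mu^\ell)_+\sum_iu_i^2\|F_{i,\ell}\|_{L^2}^2. \tag{5}$$
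Here each degree contributes a nonnegative amount, and the off-diagonal terms are bounded by Cauchy–Schwarz. Fix $\ell=\lceil2/\delta\rceil$, so that $n\mu^\ell\le1/n$. It suffices to prove $\|F_{i,\ell}\|_{L^2}^2\ge c/N$.

**Step 2: A test function.** Let $K_t$ be the $t$th column of $K$, and define
$$\phi(g,K)=\sum_{j\in a}\hat x_j\sum_{\mathcal T\subseteq[d],\,|\mathcal T|=\ell}\ \prod_{t\in\mathcal T}g_t\langle K_t,\hat x_j\rangle .$$
This function has pure Hermite degree $\ell$ in $g$, and
$$\|\phi\|_{L^2}^2=\binom d\ell\sum_{j,j'\in a}\rho_{jj'}^{\ell+1}\le2N\binom d\ell.$$
Gaussian integration by parts, once in each $K_t$ with $t\in\mathcal T$, gives
$$\langle F_{i,\ell},\phi\rangle_{L^2}=\langle F_i,\phi\rangle_{L^2}=b_i^\ell\sum_{\mathcal T}\mathbb E\Big[\prod_{t\in\mathcal T}g_t^2\ \sum_{j\in a}(\partial_{\hat x_j}^{\ell+1}\Lambda_a)(b_iKg)\Big]. \tag{6}$$

**Step 3: Cumulants.** Let $\pi$ be the softmax distribution at the point $b_iKg$. The $j$th derivative in (6) is the cumulant of order $\ell+1$ of $\langle x_{j'},\hat x_j\rangle$ under $j'\sim\pi$. The $l$th moment of this variable is $\pi_j\|x_j\|^l+O(\mu^l)$.

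The cumulant equals the moment of order $\ell+1$ plus a fixed linear combination of products of at least two moments whose orders sum to $\ell+1$. It is therefore
$$\pi_j\|x_j\|^{\ell+1}+O(\pi_j^2+\pi_j\mu+\mu^{\ell+1}).$$
The sum over $j$ is at least $2^{-\ell-1}-C(\max_j\pi_j+\mu+N\mu^{\ell+1})$. By (4) and Cauchy–Schwarz, each expectation in (6) is at least $2^{-\ell-2}$. Thus
$$\|F_{i,\ell}\|_{L^2}^2\ge\frac{\langle F_{i,\ell},\phi\rangle_{L^2}^2}{\|\phi\|_{L^2}^2}\ge\frac cN\,b_i^{2\ell}\binom d\ell\ge\frac{c'}N,$$
because $b_i^2\ge1/(4d)$ and $\binom d\ell\ge(d/\ell)^\ell$. □

**Lemma A.3.** *Uniformly over $u\ne0$, $\ \mathbb E\|\nabla_{Q,K}(Z^\top u)\|_F^2\lessapprox u^\top\Sigma u$.*

*Proof.* As functions of $(Q,K)$, the logits satisfy $\|\nabla s_{ij}\|\lessapprox1$, $\|\nabla^2s_{ij}\|_F^2=2\|x_i\|^2\|x_j\|^2$ and $\nabla^3s_{ij}=0$.

The softmax map satisfies $\partial_{j'}\pi_j=\pi_j(\mathbf 1_{j=j'}-\pi_{j'})$. By induction, the absolute values of all entries of its $l$th derivative sum to at most $2^ll!$. The chain rule therefore gives $\|\nabla^kZ_i\|_F\lessapprox1$ for every fixed $k$.

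Let $\|u\|=1$ and $f=Z^\top u$, so that $\mathbb E\|f\|^2=u^\top\Sigma u$. For large $n$, we have $\mathbb E\|\nabla^kf\|_F^2\le n^2$. Split the Hermite expansion of $f$ in $(Q,K)$ at degree $n^\epsilon$. By (F5),
$$\mathbb E\|\nabla f\|_F^2\le n^\epsilon\,u^\top\Sigma u+(2n^{-\epsilon})^{k-1}n^2 .$$
For $k$ large in terms of $\epsilon$, Lemma A.2 shows that the last term is at most $u^\top\Sigma u$. □

The next lemma is the main estimate. It shows that, after whitening, one head spreads its energy over about $d$ directions.

Put $D_0=\min(N,D)$. Call $\chi\ge1$ *admissible* if there is a deterministic matrix $T=\operatorname{diag}(t_i)$, equal to zero when $N<D$, such that
$$\Sigma\succeq D\,TXX^\top T\qquad\text{and}\qquad\tau D_0^2\max_i\|\Omega_i-t_iI\|^2\lessapprox\chi. \tag{7}$$
By (4), $\chi=\max(1,\tau)^3$ is admissible with $T=0$.

**Lemma A.4.** *If $\chi$ is admissible, then*
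$$\|\Sigma^{-1/2}\mathbf A\|^2\lessapprox\chi n,\qquad\|\nabla_{Q,K,V}(\Sigma^{-1/2}\mathbf A)\|^2\lessapprox\chi n/d,$$
*where the derivative is an operator between spaces with Frobenius norms.*

*Proof.* **Step 1: Decomposition.** Write
$$Z=\mathbb EZ+TXW^\top+R,$$
so that $\mathbb ER=0$. Let $R_a$ be the block of $R$ belonging to sequence $a$. Put $\Delta_i=\Omega_i-t_iI$, $\omega=\max_i\|\Delta_i\|$ and $q_i=Q^\top x_i$.

Let $\Pi_a=I$ if $N\ge D$. Otherwise let $\Pi_a$ project onto the span of sequence $a$. In both cases $\Pi_a$ has rank at most $D_0$, and $\Delta_i=\Pi_a\Delta_i\Pi_a$ for $i\in a$. Since $d\le D_0$, (F1) and (7) give
$$\|X_a\|_F^2\le D_0\tau,\quad\|X_aQ\|^2\lessapprox D_0\tau,\quad\|\Pi_aK\|^2+\|\Pi_aV\|^2\lessapprox D_0,\quad\tau D_0^2\omega^2\lessapprox\chi. \tag{8}$$
The derivative of $R_a$ in the direction $(\dot Q,\dot K)$ is $\dot R_a=G_1+G_2$, with rows
$$(G_1)_i=\Delta_iK\dot Q^\top x_i/\sqrt d,\qquad(G_2)_i=\Delta_i\dot Kq_i/\sqrt d .$$

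**Step 2: Size of the remainder.** Take $\dot Q,\dot K$ to be independent standard Gaussian matrices, and let $\mathbb E'$ denote expectation over them. By (F4) and (8),
$$\begin{aligned}
\|\mathbb E'G_1G_1^\top\|&=\tfrac1d\big\|(X_aX_a^\top)\circ(\langle\Delta_iK,\Delta_jK\rangle_F)_{ij}\big\|\le\tau\omega^2\|\Pi_aK\|^2\lessapprox\chi/D_0,\\
\|\mathbb E'G_1^\top G_1\|&=\tfrac1d\Big\|\sum_{i\in a}\|x_i\|^2\Delta_iKK^\top\Delta_i\Big\|\le\tfrac1d\|X_a\|_F^2\,\omega^2\|\Pi_aK\|^2\lessapprox\chi/d,\\
\|\mathbb E'G_2G_2^\top\|&=\tfrac1d\big\|(X_aQQ^\top X_a^\top)\circ(\langle\Delta_i,\Delta_j\rangle_F)_{ij}\big\|\le\tfrac1d\|X_aQ\|^2D_0\omega^2\lessapprox\chi/d,\\
\|\mathbb E'G_2^\top G_2\|&=\tfrac1d\Big\|\sum_{i\in a}\|q_i\|^2\Delta_i^2\Big\|\le\|X_aQ\|^2\omega^2\lessapprox\chi/D_0 .
\end{aligned}$$
Taking traces of the same matrices gives
$$\mathbb E'\|G_1\|_F^2\le\|X_a\|_F^2\,\omega^2\|\Pi_aK\|^2\lessapprox\chi,\qquad\mathbb E'\|G_2\|_F^2\le\|X_aQ\|^2D_0\omega^2\lessapprox\chi.$$
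Now (F2) and (F3) yield
$$\|R_a\|^2\lessapprox\chi/d,\qquad\|R_a\|_F^2\lessapprox\chi. \tag{9}$$

**Step 3: Whitening.** Let $B=\Sigma^{-1/2}Z$. We bound its three parts separately.

- Since $\Sigma\succeq(\mathbb EZ)(\mathbb EZ)^\top$, the matrix $\Sigma^{-1/2}\mathbb EZ$ has squared operator norm at most $1\le n/d$ and squared Frobenius norm at most $n$.
- By (7), $\|\Sigma^{-1/2}TX\|^2\le1/D$. Also $\|W\|^2\lessapprox D^2/d$ and $W$ has rank at most $d$. The two squared norms of the linear part are thus $\lessapprox D/d$ and $\lessapprox D$. This part vanishes unless $D\le N\le n$.
- For either norm, Lemma A.2 gives $\|\Sigma^{-1/2}R\|^2\le CN\sum_a\|R_a\|^2$, and (9) applies.

Hence $\|B\|^2\lessapprox\chi n/d$ and $\|B\|_F^2\lessapprox\chi n$. As $V$ is independent of $B$, (F1) gives $\|BV\|^2\lessapprox\chi n$.

**Step 4: The derivative.** The derivative of $BV$ in a unit direction $(\dot Q,\dot K,\dot V)$ is
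$$B\dot V+\Sigma^{-1/2}TX\dot W^\top V+\Sigma^{-1/2}\dot RV .$$
We bound the squared Frobenius norm of each term, uniformly in the direction. The first is at most $\|B\|^2$. The second is at most $2(\|Q\|^2+\|K\|^2)\|V\|^2/(dD)\lessapprox D/d$, and it vanishes unless $D\le n$. For the third, (8) gives
$$\|\dot R_aV\|_F^2\le\frac{2\omega^2}d\,\|\Pi_aV\|^2\big(\tau\|\Pi_aK\|^2+\|X_aQ\|^2\big)\lessapprox\chi/d .$$
Summing over $a$ and using Lemma A.2 gives $\chi n/d$. □

*Proof of Theorem 3.1(i).* We prove (2) for every admissible $\chi$.

**Step 1: The two blocks of the Jacobian.** For $U\in\mathbb R^{n\times D}$, the vector $\mathbf J\operatorname{vec}(U)$ is the gradient of $\langle U,\mathbf{MA}\rangle_F$ in the trainable weights. Therefore
$$\|\mathbf J\operatorname{vec}(U)\|^2=\|\mathbf A_{\rm cat}^\top U\|_F^2+D\sum_r\|\nabla_{Q_r,K_r,V_r}\langle U,\mathbf A_r\mathbf P_r\rangle_F\|^2. \tag{10}$$
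Let $H_r=\Sigma^{-1/2}\mathbf A_r\mathbf A_r^\top\Sigma^{-1/2}/d$. Let $H_r'$ be the matrix of the quadratic form $U\mapsto h\|\nabla_{Q_r,K_r,V_r}\langle\Sigma^{-1/2}U,\mathbf A_r\mathbf P_r\rangle_F\|^2$. The laws of $H_r$ and $H_r'$ do not depend on $h$, and
$$\operatorname{err}(\mathbf J)\le\Big\|\frac1h\sum_rH_r-I\Big\|+\frac Dm\Big\|\frac1h\sum_rH_r'\Big\|. \tag{11}$$

**Step 2: The projection block.** We have $\mathbb EH_r=I$, and Lemma A.4 gives $\|H_r\|\lessapprox\chi n/d$. By Lemma A.1 and $m\ge\chi n$, the first term of (11) has $L^p$ norm at most $n^\epsilon h^{1/p}\sqrt{\chi n/m}$.

**Step 3: The head block.** Write $\langle U,\mathbf A\mathbf P_r\rangle_F=\langle Z^\top U,V\mathbf P_r\rangle_F$. The matrix $V\mathbf P_r$ is independent of $(Q,K)$, and its entries are centered and uncorrelated with variance $1/h$. Also $\mathbb E\mathbf P_r^\top\mathbf P_r=I/h$. Consequently,
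$$h\,\mathbb E\|\nabla_{Q,K,V}\langle U,\mathbf A\mathbf P_r\rangle_F\|^2=\mathbb E\|\nabla_{Q,K}(Z^\top U)\|_F^2+\mathbb E\|Z^\top U\|_F^2. \tag{12}$$
Applying Lemma A.3 to each column of $U$ gives $\|\mathbb EH_r'\|\lessapprox1$.

Next, $h\|\mathbf P_r\|^2\lessapprox D/d$, so Lemma A.4 gives $\|H_r'\|\lessapprox\chi nD/d^2$. By Lemma A.1, the second term of (11) has $L^p$ norm at most
$$n^\epsilon\,\frac Dm\Big(1+h^{1/p}\,\frac{\chi n}m\,\frac Dd\Big)\le2n^\epsilon h^{1/p}\frac{D^2}{hd^2}.$$

**Step 4: Conclusion.** Take $\epsilon=\gamma/2$ and $p\ge2$ with $(1+\alpha)/p\le\gamma/2$. Since $n,h\le m$, Markov's inequality bounds the right side of (11) by $\varepsilon$ with probability at least $1-m^{-\alpha}$. □

### A.3 Proof of Theorem 3.1(ii)

Let $\bar x_a$ be the mean token of sequence $a$. By standard Gaussian bounds, outside a negligible event the tokens satisfy (A2) with $\delta/3$ in place of $\delta$, and
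$$\tau\le CN/D_0,\qquad\|X\|^2\le C(1+n/D),\qquad\max_a\|\bar x_a\|\le2/\sqrt N. \tag{13}$$

**Lemma A.5.** *Put $\psi_i=Z_i-z_i/D$. Under the joint law of tokens and weights, $\|\psi_i\|\lessapprox N^{-1/2}$. If $N\ge D$, then also $\|\Omega_i-I/D\|\lessapprox(ND)^{-1/2}$.*

*Proof.* Delete token $i$ from its own softmax. This changes $Z_i$ and $\Omega_i$ by $O(S_{ii})\lessapprox1/N$ in norm, which is within both claimed bounds.

Condition on $Q,K,x_i$, and write $z_i=b\sqrt D\,e$ with $\|e\|=1$. Outside a negligible event, $\|K\|^2\le9D$ and, because $d\ge\log n$, $\|q_i\|^2\le4d\sqrt{\log n}$. Then $b^2\le36\sqrt{\log n}$, so any fixed power of $e^{b^2}$ is $n^{o(1)}$.

For the other tokens of the sequence, write $\sqrt D\,x_j=\xi_je+y_j$. The $\xi_j$ are standard Gaussians, the $y_j$ are standard Gaussians in $e^\perp$, and all are independent. The softmax weights $\pi_j$ are proportional to $w_j=e^{b\xi_j-b^2/2}$.

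The variables $w_j$, $w_j\xi_j$ and $w_j\xi_j^2$ have means $1$, $b$ and $1+b^2$, and their absolute values are $\lessapprox1$. By the Marcinkiewicz–Zygmund inequality, their empirical means have errors $\lessapprox N^{-1/2}$. In particular, the average of the $w_j$ is at least $1/2$ outside a negligible event. It follows that $\max_j\pi_j\lessapprox1/N$, and that the $\pi$-mean and $\pi$-variance of $\xi$ differ from $b$ and $1$ by $\lessapprox N^{-1/2}$.

Now condition also on the $\xi_j$. The vectors $\sum\pi_jy_j$ and $\sum\pi_j\xi_jy_j$ are Gaussian, with norms $\lessapprox\sqrt{D/N}$. Hence $\|\sqrt DZ_i-be\|\lessapprox\sqrt{D/N}$, which is the first claim.

For the second, Bernstein's inequality on a $1/4$-net of size at most $9^D$ gives
$$\Big\|\sum_j\pi_jy_jy_j^\top-I_{e^\perp}\Big\|\lessapprox\sqrt{D/N}+D/N .$$
When $N\ge D$, every block of $D\Omega_i-I$ in the decomposition $\mathbb Re\oplus e^\perp$ therefore has norm $\lessapprox\sqrt{D/N}$. □

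*Proof of Theorem 3.1(ii).*

**Step 1: Fixing the tokens.** Let $\xi$ be $\sqrt N\max_i\|\psi_i\|$, plus $\sqrt{ND}\max_i\|\Omega_i-I/D\|$ if $N\ge D$. Lemma A.5 gives $\mathbb E\xi^p\le C_pn$ for all integers $p\ge1$. By Markov's inequality and a union bound, with probability at least $1-n^{-\alpha-1}$,
$$\mathbb E[\xi^p\mid X]\le2^pC_pn^{\alpha+2}\qquad\text{for all }p.$$
For such $X$, monotonicity of $L^p$ norms shows that Lemma A.5 holds conditionally on $X$, uniformly. We work with these $X$ and discard further negligible sets as needed. Unmarked expectations are over the weights.

**Step 2: $\chi=1$ is admissible.** If $N<D$, then $\tau\le C$ and $T=0$ works. If $N\ge D$, set
$$t_i=\mathbb E\langle Z_i,z_i\rangle/\mathbb E\|z_i\|^2.$$
Then $\mathbb E\langle Z_i-t_iz_i,Wy\rangle=0$ for every $y\in\mathbb R^D$. For $y=x_i$ this is the definition of $t_i$. For $y\perp x_i$ it holds because $Q^\top y$ is centered and independent of $(K,q_i)$. This orthogonality gives
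$$\Sigma\succeq\mathbb E[TXW^\top WX^\top T]=D\,TXX^\top T.$$

Given $Q$, the vector $z_i$ is $\mathcal N(0,\|q_i\|^2I/d)$. Gaussian integration by parts gives
$$t_i=\frac{\mathbb E[\|q_i\|^2\operatorname{tr}\Omega_i]}{D\,\mathbb E\|q_i\|^2}. \tag{14}$$
By Lemma A.5, $|t_i-1/D|\lessapprox(ND)^{-1/2}$, and hence $\|\Omega_i-t_iI\|^2\lessapprox1/(ND)$. Together with $\tau\le CN/D$, this proves (7) with $\chi=1$. Section A.2 now gives (2).

**Step 3: The smallest eigenvalue.** Let $\Sigma'_{ij}=\mathbb E\langle\psi_i,\psi_j\rangle$, so that $\operatorname{tr}\Sigma'\lessapprox n/N$. The quadratic forms of $\Sigma$ and $\Sigma'$ agree on $\ker X^\top$.

If $n\ge2D$, this kernel has dimension at least $n/2$, so $\lambda_{\min}(\Sigma)\le2\operatorname{tr}\Sigma'/n$. If $n<2D$, use $\lambda_{\min}(\Sigma)\le\mathbb E\|Z_1\|^2\lessapprox1/N+1/D\le3/N$. With Lemma A.2, both cases give
$$c/N\le\lambda_{\min}(\Sigma)\lessapprox1/N. \tag{15}$$

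**Step 4: A symmetry bound.** Regard $\psi_i$ as an element of $\mathcal H=L^2(Q,K;\mathbb R^D)$ that depends on the random tokens. The operators $\mathcal C_a=\sum_{i\in a}\psi_i\otimes\psi_i$ are i.i.d., and $\operatorname{tr}\mathcal C_a\lessapprox1$. Put $\bar{\mathcal C}=\mathbb E_X\mathcal C_a$. We claim that $\|\bar{\mathcal C}\|\lessapprox1/D$. It suffices to show that each eigenspace $\mathcal V$ of $\bar{\mathcal C}$ with eigenvalue $\lambda>0$ has dimension at least $D$.

The orthogonal group acts unitarily on $\mathcal H$ by $(O\cdot\phi)(Q,K)=O\phi(O^\top Q,O^\top K)$. Applying $O$ to $\psi_i$ is the same as applying $O$ to every token. Hence $\bar{\mathcal C}$ commutes with the action and $\mathcal V$ is invariant.

Every $\phi\in\mathcal V$ equals $\lambda^{-1}\mathbb E_X\sum_{i\in a}\langle\psi_i,\phi\rangle\psi_i$. It is therefore continuous in $(Q,K)$, by dominated convergence. Moreover $-I$ acts on it as $-1$, since $W$ is unchanged under $(Q,K)\mapsto(-Q,-K)$.

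Diagonalize the action of the diagonal sign matrices on $\mathcal V$. The characters that occur have the form $O\mapsto\prod_{k\in\mathcal T}O_{kk}$ with $|\mathcal T|$ odd. If some $\mathcal T\ne[D]$ occurs, coordinate permutations produce $\binom D{|\mathcal T|}\ge D$ distinct characters, and we are done.

Otherwise a coordinate reflection acts on $\mathcal V$ as $-1$. By conjugation, so does every reflection. Take $\phi\in\mathcal V$ and any $(Q,K)$. Since $2d+1<D$, some reflection fixes the columns of $Q$, the columns of $K$ and the vector $\phi(Q,K)$. Then $\phi(Q,K)=-\phi(Q,K)$, so $\mathcal V=0$, a contradiction.

**Step 5: Upper bound on the largest eigenvalue.** Lemma A.1 and Step 4 give $\|\Sigma'\|=\|\sum_a\mathcal C_a\|\lessapprox1+M/D$ under the law of the tokens. Also $\Sigma\preceq2\Sigma'+2XX^\top/D$. By (13), for every $\epsilon>0$ and outside a negligible event,
$$\lambda_{\max}(\Sigma)\le n^\epsilon\,(1+M/D+n/D^2). \tag{16}$$

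**Step 6: Lower bound on the largest eigenvalue.** Fix $a$ and put $\tilde x_i=x_i-\bar x_a$. Along the segment from $W\tilde x_i$ to $Wx_i$ the logits are affine, so their largest absolute value occurs at an endpoint. The proof of (4) thus gives $\|\nabla^2\Lambda_a\|\lessapprox\tau/N\le C/D_0$ uniformly on the segment. Also $\|\Pi_aW\bar x_a\|\lessapprox\sqrt{D_0/N}$, by (8) and (13). Therefore
$$\mathbb E\|Z_i-\nabla\Lambda_a(W\tilde x_i)\|\lessapprox(ND_0)^{-1/2}. \tag{17}$$

Softmax weights do not change when all keys are translated. Hence
$$\frac1N\sum_{i\in a}\mathbb E\nabla\Lambda_a(W\tilde x_i)=\bar x_a+v_a,$$
where $v_a$ depends only on the centered tokens. These are independent of $\bar x_a\sim\mathcal N(0,I/(ND))$. Projecting onto $v_a^\perp$ shows that $\|\bar x_a+v_a\|\ge1/(2\sqrt N)$ outside a negligible event.

By (17), each of the $M$ vectors $N^{-1/2}\sum_{i\in a}\mathbb EZ_i$ then has norm at least $1/3$. They are the rows of an $M\times D$ matrix whose operator norm is at most $\|\mathbb EZ\|$. Thus
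$$\lambda_{\max}(\Sigma)\ge\|\mathbb EZ\|^2\ge\frac M{9\min(M,D)}\ge c\,(1+M/D).$$

If $N<D$, then $n/D^2\le M/D$. If $N\ge D$, note that $\operatorname{tr}\Omega_i\ge1/4-\|Z_i\|^2$ and $\|Z_i\|^2\lessapprox1/D$. So (14) gives $t_i\ge1/(5D)$, and (7) gives
$$\lambda_{\max}(\Sigma)\ge D\|TX\|^2\ge\|TX\|_F^2\ge cn/D^2 .$$
In both cases $\lambda_{\max}(\Sigma)\ge c(1+M/D+n/D^2)$. Combining this with (15) and (16) proves (3). □

### A.4 Proof of Proposition 3.3

(i) For almost every $K$, the function $g\mapsto F_i(g,K)$ is bounded, and its derivative $b_i\nabla^2\Lambda_a(0)K$ at the origin is nonzero. It is therefore not a polynomial, so $F_{i,\ell}\ne0$ for infinitely many $\ell$. Inequality (5) holds for all sizes. Since $\mu<1$, it shows that $\Sigma$ is positive definite.

By the law of large numbers, $\mathbf A_{\rm cat}\mathbf A_{\rm cat}^\top/m\to\Sigma$. By (12), the second term of (10) is a nonnegative quadratic form whose expectation is finite and independent of $h$. After division by $m$ it tends to zero in probability.

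(ii) The Jacobian has $4hdD$ rows. The layer also factors smoothly through the $2hD^2$ entries of the matrices $K_rQ_r^\top$ and $V_r\mathbf P_r$. Hence $\operatorname{rank}\mathbf J\le\min(4hdD,2hD^2)<nD$. □

### A.5 Proof of Theorem 3.4

Let $\theta$ collect the trainable head weights, and write $A=\mathbf A_{\rm cat}(\theta)$ and $E=A\mathbf P-Y$. Subscripts on $\theta,A,\mathbf P,E$ now denote time. By taking $C'$ large, we may assume that $\zeta$ is below any required constant.

**Step 1: Initial bounds.** With probability at least $1-m^{-\alpha}$, the right side of (11) is at most $\varepsilon$ at initialization. Gaussian tail bounds show that, with probability at least $1-m^{-\alpha}$, the following also hold:

- $\|\mathbf P_0\|\le3$.
- All vectors $Q_r^\top x_i$, $K_r^\top x_i$ and $V_r^\top x_i$ have norm at most $C\sqrt{d\log m}$.
- $\|E_0\|_F\le r_0:=C\sqrt{nD}\log m$.

For the last item, given $A_0$, each entry of $A_0\mathbf P_0$ is Gaussian with variance at most $C\log m$.

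On the ball $\|\theta-\theta_0\|\le D^{-1/2}$, the bounds in the second item persist with a larger constant. There, the derivative of a row of one head has norm at most
$$2\|\dot V\|+2\max_j|\dot s_{ij}|\,\max_j\|V^\top x_j\|\le C\sqrt d\,\log m\;\|(\dot Q,\dot K,\dot V)\|_F .$$
So $\theta\mapsto A$ is $\Gamma$-Lipschitz in Frobenius norm on that ball, with $\Gamma=C\sqrt{ndD}\log m\ge r_0$.

**Step 2: A region of stable conditioning.** Put $\sigma^2=m\lambda_{\min}(\Sigma)/2\ge cm/N$. Then $\Gamma^2/\sigma^2\le C\zeta$ and $\sqrt D\,\Gamma r_0/\sigma^2\le C\zeta$. Define
$$\mathcal B=\big\{\|\theta-\theta_0\|\le16\Gamma r_0/\sigma^2,\ \ \|\mathbf P-\mathbf P_0\|_F\le4r_0/\sigma\big\}.$$
On $\mathcal B$ the Lipschitz bound applies, $\|\mathbf P\|\le4$, and $\|A-A_0\|_F\le C\zeta\sigma$. Thus $m^{-1}\Sigma^{-1/2}AA^\top\Sigma^{-1/2}$ differs from its initial value by at most $C\zeta$.

The second term of (10) is at most $16\Gamma^2\|U\|_F^2$, so it contributes at most $C\zeta$ to $\operatorname{err}(\mathbf J)$. Therefore, everywhere on $\mathcal B$,
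$$\operatorname{err}(\mathbf J)\le\varepsilon+C'\zeta,\qquad\sigma^2I\preceq AA^\top\preceq\eta^{-1}I.$$

**Step 3: The iterates stay in $\mathcal B$.** We prove by induction that the iterates lie in $\mathcal B$ and satisfy
$$\|E_{l+1}\|_F\le\|E_l\|_F-\tfrac\sigma4\|\mathbf P_{l+1}-\mathbf P_l\|_F\le(1-\eta\sigma^2/4)\|E_l\|_F. \tag{18}$$
The second inequality follows from $\mathbf P_{l+1}-\mathbf P_l=-\eta A_l^\top E_l$.

Suppose iterates $0,\dots,k$ lie in $\mathcal B$ and (18) holds for $l<k$. Since $\eta\|A_k\|\le\sqrt\eta\le1/\sigma$,
$$\|\mathbf P_{k+1}-\mathbf P_0\|_F\le\frac4\sigma\big(\|E_0\|_F-\|E_k\|_F\big)+\frac{\|E_k\|_F}\sigma\le\frac{4r_0}\sigma .$$
Also $\|\theta_{l+1}-\theta_l\|\le4\eta\Gamma\|E_l\|_F$ for $l\le k$. Summing the geometric series gives $\|\theta_{k+1}-\theta_0\|\le16\Gamma r_0/\sigma^2$. So iterate $k+1$ lies in $\mathcal B$.

**Step 4: Descent.** We have
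$$E_{k+1}=(I-\eta A_kA_k^\top)E_k+(A_{k+1}-A_k)\mathbf P_{k+1}.$$
The first term has squared norm at most $\|E_k\|_F^2-\eta\|A_k^\top E_k\|_F^2$. Since $\|A_k^\top E_k\|_F\ge\sigma\|E_k\|_F$, its norm is at most $\|E_k\|_F-\frac{\eta\sigma}2\|A_k^\top E_k\|_F$.

The second term has norm at most $16\eta\Gamma^2\|E_k\|_F\le\frac{\eta\sigma}4\|A_k^\top E_k\|_F$, because $64\Gamma^2\le\sigma^2$. This proves (18) for $l=k$ and closes the induction. Finally, $\eta\sigma^2/4=1/(16\kappa(\Sigma))$. □
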